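# When a short study identifies the law of recurrent gap times with a random effect: a quadratic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recurrent events observed up to a fixed time $c$, with gap times $R_j/\Lambda$. The $R_j$ are i.i.d. with unknown distribution function $F$, and $\Lambda$ is an independent subject effect with unknown law. If $\limsup_{y\to0}F(y)/y^2=\infty$ and $\Lambda$ is unbounded, then a study of any length $c>0$ identifies the law of the whole sequence of gap times, including its mean. The exponent 2 is sharp. Among models in which $F(y)\asymp y^p$ at zero, $\Lambda$ is unbounded and $\Lambda^q$ has an exponential moment, the mean is always identified if and only if $p<2$ or $q\ge p/2$. A related result, for gap lengths below $c$, covers ordered nonseparable random effects. Under our identifying conditions and a finite second moment, we construct strongly consistent estimators of the mean, overdispersion and correlation parameters. When $p<2$, $F(y)=y^p(1+O(y^{1-p/2}))$ and the law of $\Lambda$ is unrestricted, the minimax $L^1$ rate for its distribution function on a compact interval is $(\log n)^{-(1-p/2)}$.

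## 1. Introduction

### 1.1. Background

In many medical and reliability studies a subject experiences the same event several times, and interest lies in the gap times between consecutive events. One wants to know their mean, their variability within a subject and their correlation. Follow-up is finite, so the last gap time of each subject is censored, and no gap longer than the study is ever completed.

Murphy, Bentley and O'Hanesian [14] and Clement and Strawderman [2] model the conditional mean and variance of each gap time. They impute the censored gap from a parametric distribution. Schiopu-Kratina, Liu, Alvo and Bergeron [16] seek to remove this parametric assumption, with studies of short duration in mind. They impute from the completed gaps of the sample. Their justification is a condition, called (B) there, under which the mean of a censored residual does not depend on the history of the subject.

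Some additional assumption is unavoidable. Suppose that the gap times are i.i.d. and exceed the length $c$ of the study with positive probability. Their mass beyond $c$ can then be moved further out without any effect on the data, so the mean is not identified.

The main example in [14] and [16] has the correlation structure of a random effect model, and this suggests a way around the obstacle. If subjects run on clocks of different speeds, the fast subjects display during the study what the slow subjects would do long after it. Ding and Nan [5] use this idea to estimate a mean survival time when the speed is set by an *observed* unbounded covariate.

A random effect is not observed. In a short study most subjects have few events, and a subject with many events may be fast or may have had short gaps by chance. We ask when these explanations can be separated if neither distribution is specified.

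Existing results address other parts of this question. The marginal gap distribution can be estimated below $c$ [19], and regression slopes can be estimated under an unspecified random effect [1]. Kotlarski's lemma [13] and its extensions [8] separate the two distributions, starting from the complete joint law of two gaps. The results for multiple spells in [7] and [9] rest on restrictions on the form of the hazard. The general results in [10] assume that certain operators are injective.

### 1.2. Our contribution

We show that the answer is governed by the probability of a very short gap, with a threshold at $y^2$.

1. **Identification.** For gap times $R_j/\Lambda$, the condition $\limsup_{y\to0}F(y)/y^2=\infty$ identifies, up to scale, the law of $\Lambda$ and the values of $F$ below $c\operatorname{ess\,sup}\Lambda$ (Theorem 3.3). No moments, densities or nonvanishing characteristic functions are required. For unbounded $\Lambda$, the entire law of the process is identified. We also give three sufficient conditions for flatter $F$.

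2. **Sharpness.** For each $p\ge2$ there is a smooth $F$, with $F(y)\sim y^p$, for which no study of finite length bounds the mean from above. This happens with $F$ known and $\Lambda$ log-normal (Theorem 3.4). Corollary 3.1 gives the exact boundary between the flatness of $F$ and the tail exponent of $\Lambda$.

3. **Nonseparable effects.** For stochastically ordered random effects that satisfy an analogous condition at zero, we describe all exchangeable models with the same observed moments (Theorems 3.1 and 3.2).

4. **Estimation.** When our conditions identify the whole law and the second moment is finite, we obtain strongly consistent estimators, allowing bounded time-varying covariates (Theorem 4.1). Under a bound on the remainder in $F(y)\sim y^p$, we find the minimax rate for the law of $\Lambda$. Its exponent vanishes at $p=2$ (Theorem 5.1).

The threshold arises as follows. About $c/y$ gaps of length at most $y$ fit into the study. The law of the data therefore gives about $c/y$ moments of $F(\Lambda y)$, and these resolve the law of $\sqrt{F(\Lambda y)}$ to order $y$. For two subjects of different speeds, this square root differs by an amount of order $y^{p/2}$, which is larger than $y$ when $p<2$.

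Section 2 introduces the model, and Section 3 treats identification. Strong consistency is proved in Section 4, and the minimax rate is given in Section 5. Section 6 contains comparisons and conclusions. Two longer proofs are in the appendices.

## 2. The model and basic assumptions

### 2.1. Model assumptions and examples

Subjects are independent and identically distributed. Subject $i$ has events at times $0=S_{i0}<S_{i1}<\cdots$, has gap times $Y_{ij}=S_{ij}-S_{i,j-1}$, and is followed until a recorded time $C_i$. We omit the index $i$ when we can. Covariates are introduced in Section 4. The next two assumptions hold throughout.

**Assumption (E).** There is a random distribution function $G$ on $(0,\infty)$ such that, given $G$, the $Y_j$ are i.i.d. with distribution function $G$.

By de Finetti's theorem, (E) says that the gap times are exchangeable.

**Assumption (C).** For a given $c>0$, the event $\{C\ge c\}$ has positive probability and is independent of the gap times and covariates.

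The subjects with $C\ge c$ then provide a random sample of
$$D_c=(S_1,\dots,S_N),\qquad N=\max\{j:S_j\le c\}.$$
Our positive results use only this sample. If all subjects are followed until $c$, later drop-out may depend on the process in any way. In our negative results, $C=c$.

Let $\mathcal G$ be the set of nondecreasing, right-continuous functions from $(0,\infty)$ to $[0,1]$. We identify it with the set of probability laws on $[0,\infty]$, which is compact and metrizable under weak convergence. A *model* is a law $Q$ for $G$ on $\mathcal G$. Mass at $0$ or $\infty$ is allowed only so that we can take limits.

**Example 2.1 (ordered model).** Here $G=G_\Lambda$, where $\Lambda>0$ is random and $G_\lambda(y)$ is nondecreasing in $\lambda$ for each $y$. The family $\{G_\lambda\}$ is otherwise unspecified.

**Example 2.2 (accelerated model).** Here $Y_j=R_j/\Lambda$, where the $R_j>0$ are i.i.d. with distribution function $F$, and $\Lambda>0$ is independent of them, with law $H$. Thus $G(y)=F(\Lambda y)$. This is the accelerated gap times model of [17] with an unobserved acceleration factor. Multiplying $\Lambda$ and all $R_j$ by the same constant changes nothing. We write $\lambda^*=\operatorname{ess\,sup}\Lambda\le\infty$.

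**Example 2.3 (parameters).** Suppose that $E[Y_1^2]<\infty$ and $P(Y_1\neq Y_2)>0$. Let
$$\mu=E[Y_1],\qquad \rho=\operatorname{corr}(Y_1,Y_2),\qquad \sigma^2=(1-\rho)\operatorname{var}(Y_1).\tag{2.1}$$
With $f_j(\rho)=\rho/(1+(j-2)\rho)$, the best linear predictor of $Y_j$ from the past is $\mu+f_j(\rho)\sum_{l<j}(Y_l-\mu)$. Its mean squared error is $\sigma^2(1+f_j(\rho))$. Covariates aside, these are the expressions that [14] and [16] take as the conditional mean and variance.

### 2.2. Observed moments

Let $\Delta_k(c)=\{y\in(0,\infty)^k:\sum_j y_j<c\}$, and define
$$m_Q(y)=E_Q\prod_{j=1}^kG(y_j)=P(Y_1\le y_1,\dots,Y_k\le y_k).$$

**Definition 2.1.** Two models are *$c$-equivalent* if their functions $m$ agree on $\Delta_k(c)$ for every $k$.

**Lemma 2.1.** (a) Two models that give the same law to $D_c$ are $c$-equivalent.

(b) Suppose that $G$ is a continuous distribution function on $(0,\infty)$ under both models, and that their functions $m$ agree on $\Delta_k(c)$ for $k\le K$. Then the two laws of $D_c$ agree on $\{N<K\}$.

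*Proof.* For $y\in\Delta_k(c)$, the event $\{Y_1\le y_1,\dots,Y_k\le y_k\}$ implies $S_k\le c$. It is therefore determined by $D_c$, which proves (a).

For (b), the rectangles $\prod_j(0,y_j]$ with $y\in\Delta_k(c)$ form a $\pi$-system, and countably many of them cover $\Delta_k(c)$. Since $P(S_k=c)=0$, the two laws of $(Y_1,\dots,Y_k)$ agree on $\{S_k\le c\}$ for $k\le K$. Finally, $\{N=k\}=\{S_k\le c\}\setminus\{S_{k+1}\le c\}$. ∎

For $\delta>0$, let $\mathcal A_\delta$ be the linear span of the constant function and of the functions
$$G\mapsto G(y_1)\cdots G(y_k),\qquad y\in\Delta_k(\delta),\quad k\ge1.$$
We have $\mathcal A_\delta\mathcal A_{\delta'}\subset\mathcal A_{\delta+\delta'}$. Two models are $c$-equivalent exactly when they give the same expectation to each element of $\mathcal A_c$.

**Definition 2.2.** A model $Q$ is *locally complete* if $\mathcal A_\delta$ is dense in $L^2(Q)$ for every $\delta>0$.

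## 3. Identification

### 3.1. General results

We first reduce identification to an approximation property of the true model alone.

**Theorem 3.1.** Let $Q$ be locally complete, and let $Q'$ be any model. Then $Q$ and $Q'$ are $c$-equivalent if and only if one can construct $G\sim Q$ and $G'\sim Q'$ on one probability space so that, almost surely,
$$G'(y)=G(y)\quad(y<c/2),\qquad\quad E[G'(y)\mid G]=G(y)\quad(y<c).\tag{3.1}$$
If, in addition, $G'$ is a measurable function of its restriction to $(0,c/2)$, then $G'=G$ on $(0,c)$ almost surely.

*Proof.* Suppose that the models are $c$-equivalent. If $a\in\mathcal A_{c/2}$, then $a^2\in\mathcal A_c$, so $a$ has the same norm in $L^2(Q)$ and in $L^2(Q')$. By local completeness, the identity map of $\mathcal A_{c/2}$ extends to a linear isometry $U:L^2(Q)\to L^2(Q')$, with $U1=1$.

Fix $y<c/2$. Let $M_y$ denote multiplication by $G(y)$, a bounded operator on both spaces. For $a\in\mathcal A_{c/2-y}$, both $a$ and $M_ya$ lie in $\mathcal A_{c/2}$, so $UM_ya=M_yUa$. The space $\mathcal A_{c/2-y}$ is dense, and hence
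$$UM_y=M_yU\quad\text{on all of }L^2(Q).$$
Applying this repeatedly to the constant 1 gives $U(\prod_jG(y_j))=\prod_jG(y_j)$ for any number of points $y_j<c/2$. There is no longer any restriction on their sum.

Taking inner products with 1, we see that these products have the same expectation under $Q$ and $Q'$. Bounded random vectors are determined by their moments. The restriction of $G$ to $(0,c/2)$ therefore has the same law under both models. Gluing the two models along this restriction gives the first part of (3.1).

Now fix $y<c$ and let $\delta=\min(c-y,c/2)$. For $a\in\mathcal A_\delta$ we have $a(G')=a(G)$, so $c$-equivalence gives
$$E[(G'(y)-G(y))\,a(G)]=0.$$
By density, the second part of (3.1) follows. Under the additional hypothesis, $G'$ is a function of $G$. Then $G'(y)=G(y)$ almost surely for each $y<c$, and right-continuity gives equality on $(0,c)$.

Conversely, a point of $\Delta_k(c)$ has at most one coordinate that is at least $c/2$. Conditioning on $G$ shows that (3.1) implies $c$-equivalence. ∎

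We use two tools to verify local completeness. The first is Jackson's theorem [4, Chapter 7], in the following form.

**(J)** There is an absolute constant $J$ with this property. If $\alpha\mapsto f(\sin^2\alpha)$ is Lipschitz with constant $\ell$, then for each $K\ge1$ there is a polynomial $t$ of degree at most $K$ with $\sup_{[0,1]}|f-t|\le J\ell/K$.

Indeed, $f(\sin^2\alpha)$ is even and $\pi$-periodic, and $\cos2k\alpha=T_k(1-2\sin^2\alpha)$, where $T_k$ is the Chebyshev polynomial.

**Lemma 3.1.** Consider an ordered model. Suppose that, for all $\delta>0$ and $0<a<b$, there are $[0,1]$-valued functions of $\Lambda$, equal to 0 on $\{\Lambda\le a\}$ and to 1 on $\{\Lambda\ge b\}$, at arbitrarily small $L^2$ distance from $\mathcal A_\delta$. Then the model is locally complete.

*Proof.* The distance from $I\{\Lambda>a\}$ to $\mathcal A_\delta$ is at most $P(a<\Lambda<b)^{1/2}$, which tends to 0 as $b\downarrow a$. These indicators span a dense set of square integrable functions of $\Lambda$, and $G$ is a function of $\Lambda$. ∎

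**Theorem 3.2.** Consider an ordered model, with any law for $\Lambda$. It is locally complete if
$$\limsup_{y\to0}\frac{\sqrt{G_b(y)}-\sqrt{G_a(y)}}{y}=\infty\qquad\text{for all }0<a<b.\tag{3.2}$$
If two such models give the same law to $D_c$, they give the same law to the restriction of $G$ to $(0,c)$.

*Proof.* Fix $a<b$ and $\delta>0$. Let $\alpha_\lambda=\arcsin\sqrt{G_\lambda(y)}$, and put
$$d=\alpha_b-\alpha_a\ge\sqrt{G_b(y)}-\sqrt{G_a(y)}.$$
By (3.2), we can let $y\to0$ so that $d/y\to\infty$.

Define $f$ by letting $f(\sin^2\alpha)$ equal 0 on $[0,\alpha_a]$, equal 1 on $[\alpha_b,\pi/2]$, and be linear in between. Apply (J) with $\ell=1/d$ and $K=\lfloor\delta/(2y)\rfloor$. Then $t(G(y))\in\mathcal A_\delta$, and
$$|f(G(y))-t(G(y))|\le J/(Kd)\to0.$$
Lemma 3.1 applies to the functions $f(G_\Lambda(y))$.

In a locally complete model, each $G(y)$ is an $L^2$ limit of functions of the restriction of $G$ to $(0,c/2)$. The last assertion therefore follows from Theorem 3.1. ∎

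**Remark 3.1.** Condition (3.2) holds whenever the initial hazard $\lim_{y\to0}G_\lambda(y)/y$ is finite and strictly increasing in $\lambda$. Apart from the ordering, the random effect may then act on the gap distribution in any way.

### 3.2. Results for the accelerated model

We consider four alternative conditions on the true pair $(F,H)$.

- **(I1)** $\limsup_{y\to0}F(y)/y^2=\infty$.
- **(I2)** For some $p\ge2$ and $\varepsilon>0$, $\limsup_{y\to0}F(y)/y^p>0$ and $E\exp(\varepsilon\Lambda^{p/2})<\infty$.
- **(I3)** $F(y)>0$ for all $y>0$, and $\Lambda$ is bounded.
- **(I4)** The function $x\mapsto F(e^x)$ has a bounded analytic extension to a strip $|\operatorname{Im}z|<r$.

Each of them implies that $F>0$ on $(0,\infty)$. Conditions (I1) and (I4) do not involve $H$. Condition (I1) holds if $F$ has a density bounded away from zero near the origin. Condition (I4) holds for the gamma, Weibull and log-normal distributions.

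**Theorem 3.3.** Assume that $(F,H)$ satisfies one of (I1)–(I4), and let $c>0$.

(a) The model is locally complete.

(b) Let $(F',H')$ be any accelerated model that gives the same law to $D_c$. Then there is $\kappa>0$ such that $H'$ is the law of $\kappa\Lambda$ and
$$F'(\kappa y)=F(y)\qquad(0<y<c\lambda^*).$$

(c) If $F(y)\to1$ as $y\uparrow c\lambda^*$, in particular if $\Lambda$ is unbounded, then the two models give the same law to $(Y_1,Y_2,\dots)$.

The competing model is not required to satisfy any of (I1)–(I4). The bound $c\lambda^*$ cannot be increased, since the values of $F$ beyond it have no effect on $D_c$.

*Proof.* Part (a) is proved in Appendix A, and (c) follows from (b). For (b), we first note that if $F>0$ on $(0,\infty)$, then
$$F(\lambda y)=F(\lambda'y)\text{ for all small }y\quad\Longrightarrow\quad\lambda=\lambda'.\tag{3.3}$$
Otherwise, for some $r<1$ and all small $y$, we would have $F(y)=F(r^ly)\to0$ as $l\to\infty$.

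By Lemma 2.1 and Theorem 3.1, we can couple $\Lambda\sim H$ and $\Lambda'\sim H'$ so that (3.1) holds. In particular, $F'(\Lambda'y)=F(\Lambda y)$ for $y<c/2$, so $F'>0$ on $(0,\infty)$. By (3.3) for $F'$, the Borel map from $\lambda$ to the restriction of $F'(\lambda\,\cdot)$ to $(0,c/2)$ is injective. It therefore has a Borel inverse. The last part of Theorem 3.1 now gives, almost surely,
$$F'(\Lambda'y)=F(\Lambda y)\qquad(0<y<c).\tag{3.4}$$

Let $\kappa$ be the value of $\Lambda'/\Lambda$ at one outcome where (3.4) holds. Then $F'(\kappa y)=F(y)$ for small $y$. At any other such outcome, $F(\Lambda'y/\kappa)=F(\Lambda y)$ for small $y$, so $\Lambda'=\kappa\Lambda$ by (3.3). Substituting this in (3.4) proves (b). ∎

**Remark 3.2.** No argument based on a fixed number of gap times can prove Theorem 3.3. Let $F$ be uniform on $(0,1)$, so that (I1) holds. The observed part of the first $k$ gaps depends on the restriction of $H$ to $(0,1/c)$ only through its moments of order at most $k$. These do not determine $H$ or $E[1/\Lambda]$.

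### 3.3. Sharpness of the conditions

We say that a function has *band $L$* if it equals $\int e^{i\omega s}\nu(d\omega)$ for a finite complex measure $\nu$ on $[-L,L]$. Bands add when functions are multiplied. We write $\operatorname{sinc}x=(\sin x)/x$.

Fix $p>0$ and an integer $r\ge2/p$. Let $\psi$ be the Fourier transform of a real, even, smooth, compactly supported function with integral 1 and vanishing moments of orders $1,\dots,r-1$. Then $\psi(s)=1+O(|s|^r)$. After rescaling its argument, we may assume that $\int_0^\infty2s\psi^2(s)\,ds=1$. Define
$$\Phi(s)=\int_0^s2t\psi^2(t)\,dt,\qquad F_p(y)=\Phi(y^{p/2}).$$
The distribution function $F_p$ is strictly increasing and smooth on $(0,\infty)$, and it has moments of all positive orders. At zero, $F_p(y)=y^p(1+O(y))$.

The function $1-\Phi$ is an even Schwartz function whose derivative has a compactly supported Fourier transform. Hence $\Phi$ has band $\tau$ for some $\tau<\infty$. It follows that
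$$B_y(s):=\prod_{j=1}^kF_p(|s|^{2/p}y_j)=\prod_{j=1}^k\Phi(sy_j^{p/2})\quad\text{has band }\ \tau\sum_{j=1}^ky_j^{p/2}.\tag{3.5}$$
In the model $(F_p,H)$ we have $m(y)=E[B_y(\Lambda^{p/2})]$.

**Theorem 3.4.** Let $p\ge2$ and $0<q<p/2$. Assume that $H$ has a density that is bounded away from zero on compact subsets of $(0,\infty)$ and is at least $\exp(-\lambda^q)$ for large $\lambda$. For all $c,T>0$ there is $\eta>0$ with the following property. For every probability law $\xi$ on $(0,T]$, there is a probability law $H'$ with
$$\eta\xi\le H'\le\eta\xi+2H$$
as measures, such that $(F_p,H')$ and $(F_p,H)$ give the same law to $D_c$. In particular, the mean gap time under $(F_p,H')$ can be made arbitrarily large or infinite.

The hypothesis holds for log-normal $H$ when $p\ge2$, and for gamma $H$ when $p>2$.

*Proof.* Put $L=\tau c^{p/2}$. Since $p\ge2$, every $B_y$ with $y\in\Delta_k(c)$ has band $L$, however large $k$ is.

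Choose $2q/p<\gamma<\gamma'<1$. The density $w$ of $\Lambda^{p/2}$ is bounded away from zero on compact subsets of $(0,\infty)$, and $w(s)\ge\exp(-s^\gamma)$ for large $s$.

Let $a_l$ be proportional to $l^{-1/\gamma'}$, with $\sum_{l\ge1}a_l=L/2$, and define
$$\varphi(s)=\frac{\sin(3Ls/2)}{\pi s}\prod_{l\ge1}\operatorname{sinc}(a_ls).$$
For large $|s|$, the number of indices with $a_l|s|\ge2$ is of order $|s|^{\gamma'}$. Hence $|\varphi(s)|\le M\exp(-|s|^\gamma)$ for some $M$. The Fourier transform of $\varphi$ is the indicator of $[-3L/2,3L/2]$ convolved with a probability law on $[-L/2,L/2]$. It equals 1 on $[-L,L]$ and vanishes outside $[-2L,2L]$.

Let $\chi$ be a smooth even function of period $\pi/(2L)$ and mean 1 that vanishes near 0. Its frequencies are multiples of $4L$. Expanding $\chi$ in its Fourier series, we obtain
$$\int e^{i\omega s}\varphi(s-t)\chi(s)\,ds=e^{i\omega t}\qquad(|\omega|\le L),$$
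because only the constant term contributes. Thus every even function $B$ of band $L$ satisfies
$$B(t)=\int_0^\infty B(s)g_t(s)\,ds,\qquad g_t(s)=[\varphi(s-t)+\varphi(s+t)]\chi(s).\tag{3.6}$$
The bounds on $\varphi$ and $w$, and the vanishing of $\chi$ near 0, give $\eta>0$ such that $\eta|g_t|\le w$ for all $0<t\le T^{p/2}$.

Let $\tilde\xi$ be the image of $\xi$ under $\lambda\mapsto\lambda^{p/2}$, and let $g=\int g_t\,\tilde\xi(dt)$. The measure
$$(w(s)-\eta g(s))\,ds+\eta\,\tilde\xi(ds)$$
is nonnegative. By (3.6), it gives the same integral as $w(s)\,ds$ to the constant 1 and to each $B_y$ with $y\in\Delta_k(c)$. Its image $H'$ under $s\mapsto s^{2/p}$ is thus a probability law that satisfies the stated bounds. Lemma 2.1(b), applied for all $K$, shows that the laws of $D_c$ agree.

Finally, the mean gap time under $H'$ is at least $\eta E[R_1]\int\lambda^{-1}\xi(d\lambda)$, and $\eta$ does not depend on $\xi$. ∎

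We call the mean *identified* at an accelerated model if all accelerated models with the same law of $D_c$ have the same mean gap time.

**Corollary 3.1.** Fix $c>0$, $p>0$ and $q\ge0$. Consider the accelerated models with finite mean in which $F(y)\asymp y^p$ at zero, $\Lambda$ is unbounded, and $E\exp(\varepsilon\Lambda^q)<\infty$ for some $\varepsilon>0$. The mean is identified at every such model if and only if
$$p<2\qquad\text{or}\qquad q\ge p/2.$$

*Proof.* If $p<2$, then (I1) holds. If $p\ge2$ and $q\ge p/2$, then (I2) holds. In the remaining case, choose $q<q'<p/2$ and apply Theorem 3.4 to the density proportional to $\lambda\exp(-\lambda^{q'})$. ∎

## 4. Strong consistency

We now add covariates. Let $x_{ij}$ be recorded at time $S_{i,j-1}$, and let
$$Y_{ij}=\exp(\theta_0^Tx_{ij})\,W_{ij},\qquad W_{ij}=R_{ij}/\Lambda_i,$$
where the $W_{ij}$ follow the accelerated model $(F,H)$. The parameters (2.1) now refer to the $W_{ij}$.

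**Condition 4.1.** The parameter $\theta_0$ lies in a known compact set $\Theta$, and the covariates are bounded by a known constant. The vector $x_{i1}$ is independent of $W_{i1}$ and has a nonsingular covariance matrix.

The later covariates may depend on earlier gap times, as the body mass index does in [14]. When there are no covariates, all terms involving $\theta$ are omitted below.

Let $n$ be the number of subjects followed until $c$. Choose $c_0>0$ such that $c_0\exp(\theta^Tx_{ij})\le c$ for all $\theta\in\Theta$ and all covariate values. Put $W_{ij}(\theta)=Y_{ij}\exp(-\theta^Tx_{ij})$, and define
$$g_n(\theta)=\frac1n\sum_{i=1}^n(x_{i1}-\bar x_1)\min\{W_{i1}(\theta),c_0\},$$
$$\hat m_n(y;\theta)=\frac1n\sum_{i=1}^n\prod_{j=1}^kI\{W_{ij}(\theta)\le y_j\},\qquad y\in\Delta_k(c_0),$$
where $\bar x_1$ is the average of the $x_{i1}$. By the choice of $c_0$, both functions can be computed from the data on $[0,c]$. With $U_k$ the uniform law on $\Delta_k(c_0)$, let
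$$d_n(\theta,F',H')=\|g_n(\theta)\|+\sum_{k\ge1}2^{-k}\int|\hat m_n(y;\theta)-m_{F',H'}(y)|\,U_k(dy).$$

Call a triple *feasible* if $d_n\le n^{-1/4}$. Our estimator $(\hat\theta_n,\hat F_n,\hat H_n)$ is any feasible triple whose second moment $E[W_1^2]$ is at most $1/n$ above the infimum over feasible triples. It is arbitrary if no triple is feasible. We denote its parameters (2.1) by $\hat\mu_n$, $\hat\sigma_n^2$ and $\hat\rho_n$.

**Theorem 4.1.** Assume Condition 4.1 and one of (I1)–(I4). Assume also that $F(y)\to1$ as $y\uparrow c_0\lambda^*$, which holds if $\Lambda$ is unbounded. Then, almost surely, $\hat\theta_n\to\theta_0$ and the fitted law of $(W_1,\dots,W_k)$ converges weakly to the true law for every $k$. If $E[W_1^2]<\infty$, then also
$$(\hat\mu_n,\hat\sigma_n^2,\hat\rho_n)\to(\mu,\sigma^2,\rho)\quad\text{a.s.}$$

*Proof.* **Step 1: the true triple is eventually feasible.** The vector $g_n(\theta_0)$ is the empirical covariance of independent bounded variables. Also, $\hat m_n(y;\theta_0)$ is an average of i.i.d. indicators with mean $m_{F,H}(y)$. Jensen's inequality gives $E[d_n^8]=O(n^{-4})$ at the true triple. Hence $P(d_n>n^{-1/4})=O(n^{-2})$, and the Borel–Cantelli lemma applies.

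**Step 2: convergence of $\hat\theta_n$ and of the moments.** By the uniform strong law, $g_n$ converges uniformly on $\Theta$ to the continuous function
$$g(\theta)=\operatorname{cov}\big(x_{11},\phi((\theta_0-\theta)^Tx_{11})\big),\qquad\phi(t)=E\min\{e^tW_{11},c_0\}.$$
The function $\phi$ is strictly increasing, because $W_{11}$ takes arbitrarily small values with positive probability. Thus $(\theta_0-\theta)^Tg(\theta)>0$ for $\theta\ne\theta_0$. Since $g_n(\hat\theta_n)\to0$, we obtain $\hat\theta_n\to\theta_0$.

For each $\varepsilon>0$ and large $n$, $\hat m_n(y;\hat\theta_n)$ lies between the values of the empirical distribution function of $(W_{i1},\dots,W_{ik})$ at $e^{-\varepsilon}y$ and $e^\varepsilon y$. By the Glivenko–Cantelli theorem, it converges to $m_{F,H}(y)$ at every continuity point. Feasibility now gives
$$m_{\hat F_n,\hat H_n}\to m_{F,H}\quad\text{in }L^1(U_k),\qquad k\ge1.\tag{4.1}$$
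We fix a data sequence for which the conclusions of Steps 1 and 2 hold.

**Step 3: convergence of the fitted laws.** Let $Q_n$ be the fitted law of $G$. Any subsequence has a further subsequence along which $Q_n$ converges to a model $Q'$. For bounded measurable $f$, the map $G\mapsto\int f(y)\prod_jG(y_j)\,U_k(dy)$ is continuous on $\mathcal G$. By (4.1), $m_{Q'}=m_{F,H}$ almost everywhere on $\Delta_k(c_0)$. By right-continuity this holds everywhere on $\Delta_k(c_0)$, so $Q'$ is $c_0$-equivalent to the true model.

By Skorokhod's representation and Theorems 3.1 and 3.3(a), there is an auxiliary probability space carrying $\Lambda_n\sim\hat H_n$, $\Lambda\sim H$ and $G'\sim Q'$ such that, almost surely,
$$\hat F_n(\Lambda_n\,\cdot)\to G',\qquad G'=F(\Lambda\,\cdot)\ \text{ on }(0,c_0/2).\tag{4.2}$$
Moreover, $E[G'(y)\mid\Lambda]=F(\Lambda y)$ for $y<c_0$. Here we use that $F(\Lambda\,\cdot)$ determines $\Lambda$, by (3.3).

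Fix an outcome $\omega_0$ where (4.2) holds. Rescale each fitted model so that $\Lambda_n(\omega_0)=\Lambda(\omega_0)$, which does not change $Q_n$. Then $\hat F_n$ converges in $\mathcal G$ to some $F'$ that equals $F$ near zero.

At any outcome where (4.2) holds, let $\ell\in[0,\infty]$ be a limit point of $\Lambda_n$. If $\ell=0$, then $G'\le F'(0+)=0$. If $\ell=\infty$, then $G'(0+)\ge\sup F'>0$. Both contradict (4.2). Hence $G'=F'(\ell\,\cdot)$, and (3.3) gives $\ell=\Lambda$.

Thus $\Lambda_n\to\Lambda$, and $G'=F'(\Lambda\,\cdot)$ is a function of $\Lambda$. The conditional expectation identity gives $F'=F$ on $(0,c_0\lambda^*)$, and hence everywhere. So $\hat F_n\to F$ and $\hat H_n\to H$ weakly along the subsequence. The fitted laws of $(W_1,\dots,W_k)$ do not depend on the rescaling, so they converge along the whole sequence.

**Step 4: convergence of the parameters.** By Step 1, the fitted second moment is eventually at most $E[W_1^2]+1/n$. Together with weak convergence and Fatou's lemma, this shows that it converges to $E[W_1^2]$. Hence $W_1^2$ is uniformly integrable under the fitted laws for large $n$, and so are $W_1$ and $W_1W_2$. Their expectations converge, which proves the last assertion. ∎

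## 5. The rate of convergence of estimators

The quadratic threshold also governs the attainable accuracy. Suppose that there are no covariates and that $n$ copies of $D_c$ are observed. For $0<p<2$, put $\beta=1-p/2$. Let $\mathcal F(p,M)$ be the set of $F$ such that
$$|F(y)/y^p-1|\le My^\beta\qquad(0<y\le1).$$
The leading coefficient 1 fixes the scale of $\Lambda$. We take $M$ large enough that $F_p\in\mathcal F(p,M)$. For fixed $0<a<b$, we use the loss
$$\mathcal L(\hat H,H)=\int_a^b|\hat H(\lambda)-H(\lambda)|\,d\lambda,$$
where laws are identified with their distribution functions.

The estimator is defined as follows. Let $K=\lfloor(\log n)/5\rfloor$ and $y=c/K$. For $k\le K$, let $\hat m_k$ be the proportion of subjects whose first $k$ gap times are all at most $y$. Let $\hat\nu$ be a probability law on $[0,1]$ that minimizes $\max_{k\le K}|\int u^k\,d\hat\nu-\hat m_k|$. Finally, let $\tilde H_n$ be the law of $u^{1/p}/y$ under $\hat\nu$.

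**Theorem 5.1.** (a) For $0<p<2$,
$$\inf_{\hat H}\ \sup_{F\in\mathcal F(p,M),\,H}E\,\mathcal L(\hat H,H)\ \asymp\ (\log n)^{-(1-p/2)},$$
where $H$ ranges over all laws on $(0,\infty)$, and the constants depend only on $p,M,a,b,c$. The estimator $\tilde H_n$ attains this rate. The lower bound holds even if $F=F_p$ is known.

(b) For $p\ge2$ and known $F=F_p$, the minimax risk over all $H$ is bounded away from zero.

The proof is in Appendix B.

## 6. Comparison with similar results and conclusion

The assumptions of [2], [14] and [16] are not nested with ours. Those papers allow general conditional means and variances, and restrict the censored gap directly. We assume a random effect structure, leave both of its distributions unspecified, and recover the law of the censored gaps from that structure. Compared with [5], the variable that brings the tail into the study need not be observed. Compared with [8] and [13], only gaps whose sum is at most $c$ are needed.

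Theorem 3.1 is closest to the operator argument of Hu and Schennach [10] and to the recent work of Newman [15]. Newman shows that, for certain families, a finite-dimensional marginal determines an exchangeable sequence among unrestricted competitors. The passage from an isometry to multiplication operators also resembles the flat extension argument for moment problems [3]. In our setting a complete marginal is generally unavailable, and Remark 3.2 shows that unboundedly many gaps must be used. The main new results are the verification of completeness under the constraint on total time, and the location of the threshold where it fails.

Several tools come from elsewhere. Moment matching combined with polynomial approximation is used for binomial mixtures in [18]. Measures with a spectral gap are classical [12], and the infinite product in the proof of Theorem 3.4 is Ingham's [11]. Choosing the least complex model in a confidence set is an idea from [6]. Logarithmic rates for Poisson mixtures appear in [20].

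Our positive results need arbitrarily short gaps to be possible, so they exclude events with a strict refractory period. Identification of $H$ cannot avoid this in general: if $F(y_0)=0$, subjects with $\Lambda<y_0/c$ have no events. Corollary 3.1 characterizes classes of models, and (I4) shows that individual models beyond the boundary can still be identified. We have not obtained a rate for the mean or studied the computation of the estimator of Section 4.

In conclusion, an unbounded random time scale allows a study of any length to determine the mean, overdispersion and correlation of the gap times, provided that $F(y)/y^2$ is unbounded near zero. At and beyond this threshold the guarantee needs a further condition, such as a light tail for the random effect. Below it, recovery of the random effect distribution is still only logarithmically accurate in the worst case.

## Appendix A. Proof of Theorem 3.3(a)

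### A.1. Under (I1)

We verify (3.2). If it fails for some $a<b$, then $\sqrt{F(by)}-\sqrt{F(ay)}\le My$ for some $M$ and all small $y$. Put $r=a/b$, and sum this inequality over the points $r^ly$, $l\ge0$. The sum telescopes and gives $\sqrt{F(by)}\le My/(1-r)$. This contradicts (I1). ∎

### A.2. Under (I2)

By A.1, we may assume that $F(y)=O(y^2)$. Fix $a<b$ and $\delta>0$. Put $r=a/b$ and $D(y)=F(by)-F(ay)$, so that
$$F(by)=\sum_{l\ge0}D(r^ly).\tag{A.1}$$
By (I2) and (A.1), $\ell=\limsup_{y\to0}D(y)/y^p$ is positive. We claim that there are $y_n\to0$ and $M<\infty$ such that $D(y_n)>0$ and
$$D(ty_n)\le MD(y_n)\max(t,t^p)\qquad(t>0).\tag{A.2}$$

If $\ell<\infty$, then $D(y)/y^p$ is bounded on $(0,\infty)$. It suffices to choose $y_n\to0$ with $D(y_n)\ge\ell y_n^p/2$.

If $\ell=\infty$, let $w_n(y)=y^p+y/n$ and $M_n=\sup_yD(y)/w_n(y)$. Each $M_n$ is finite, since $D(y)=O(y^2)$ and $D\le1$. Also $M_n\to\infty$. Choose $y_n$ with $D(y_n)\ge M_nw_n(y_n)/2$. Then $y_n^p\le2/M_n\to0$, and
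$$D(ty_n)\le M_nw_n(ty_n)\le2D(y_n)\max(t,t^p).$$
This proves the claim.

Define $u_n(\lambda)=F(\lambda y_n)/D(y_n)$. These functions are nondecreasing, and $u_n(b)-u_n(a)=1$. By (A.1) and (A.2), $u_n(\lambda)\le M'(\lambda+\lambda^p)$, with $M'$ independent of $n$. By Helly's theorem, a subsequence converges at every point to a function $u$ with the same three properties.

For fixed $k$, we have $u_n(\Lambda)^k\in\mathcal A_\delta$ as soon as $ky_n<\delta$. By dominated convergence, every polynomial in $u(\Lambda)$ lies in the $L^2$ closure of $\mathcal A_\delta$.

Let $V$ be $\sqrt{u(\Lambda)}$ multiplied by an independent symmetric sign. By (I2), $|V|$ has an exponential moment, so polynomials are dense in $L^2$ of the law of $V$. Taking even parts, we see that polynomials in $u(\Lambda)$ approximate every square integrable function of $u(\Lambda)$.

The closure of $\mathcal A_\delta$ therefore contains $I\{u(\Lambda)\ge u(b)\}$. This indicator is 0 on $\{\Lambda\le a\}$ and 1 on $\{\Lambda\ge b\}$, so Lemma 3.1 applies. ∎

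### A.3. Under (I3)

By A.2, we may assume that $F(y)=o(y^p)$ for every $p$. Then $I_k=\int_0^\infty F(t)t^{-k-1}dt$ is finite for each $k\ge1$. For every $\varepsilon>0$, we have $I_k\ge F(\varepsilon)\varepsilon^{-k}/k$.

Let $f\in L^2(H)$ be orthogonal to $\mathcal A_\delta$. Put $d\nu=f\,dH$ and $\nu_k=\int\lambda^k\,d\nu$. The function $y\mapsto\int F(\lambda y)\,\nu(d\lambda)$ vanishes for $y<\delta$ and is bounded by the total variation $\|\nu\|$. Integrating it against $y^{-k-1}$ gives $|\nu_k|I_k\le\|\nu\|\delta^{-k}/k$. Hence
$$|\nu_k|\le\frac{\|\nu\|}{F(\varepsilon)}\Big(\frac\varepsilon\delta\Big)^k\qquad(k\ge1,\ \varepsilon>0).$$

For $|z|>\lambda^*$, the transform $\int(z-\lambda)^{-1}\nu(d\lambda)$ equals $\sum_{k\ge0}\nu_kz^{-k-1}$. By the last bound, this series converges for every $z\ne0$. The transform thus extends analytically across $(0,\infty)$, and the Stieltjes inversion formula gives $\nu=0$. So $f=0$. ∎

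### A.4. Under (I4)

Let $f\in L^2(Q)$ be orthogonal to $\mathcal A_\delta$. For each $k$, the function
$$(x_1,\dots,x_k)\mapsto E\Big[f\prod_{j=1}^kF(\Lambda e^{x_j})\Big]$$
extends analytically to a product of strips, because the factors are analytic and uniformly bounded there. It vanishes on the nonempty open subset $\{\sum_je^{x_j}<\delta\}$ of $\mathbb R^k$, and hence on all of $\mathbb R^k$. Thus $f$ is orthogonal to all polynomials in the variables $G(y)$, $y>0$. These polynomials are dense in $L^2(Q)$, so $f=0$. ∎

## Appendix B. Proof of Theorem 5.1

We write $C$ and $c_1,c_2,\dots$ for positive constants that do not depend on $n$, $F$ or $H$. Integration by parts gives
$$\mathcal L(H_1,H_2)=\sup_\phi\int\phi\,d(H_1-H_2),\tag{B.1}$$
where $\phi$ ranges over the 1-Lipschitz functions that vanish on $[0,a]$ and are constant on $[b,\infty)$.

### B.1. The upper bound

Let $\nu$ be the law of $F(\Lambda y)$. Its $k$th moment is $E[\hat m_k]$. By the definition of $\hat\nu$, the quantity $\varepsilon_n=\max_{k\le K}|\int u^k\,d(\hat\nu-\nu)|$ satisfies
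$$E[\varepsilon_n]\le2\sum_{k=1}^KE|\hat m_k-E\hat m_k|\le Kn^{-1/2}.$$

Fix $\phi$ as in (B.1), and put $f(u)=\phi(u^{1/p}/y)$. For large $n$ and $\lambda\le2b$, the definition of $\mathcal F(p,M)$ gives $|F(\lambda y)^{1/p}/y-\lambda|\le Cy^\beta$. For $\lambda>2b$, monotonicity gives $F(\lambda y)^{1/p}/y\ge b$. Therefore
$$\Big|\int f\,d\nu-\int\phi\,dH\Big|\le CK^{-\beta}.$$

The function $f(\sin^2\alpha)$ is constant where $|\sin\alpha|\ge(by)^{p/2}$. Its Lipschitz constant is thus at most $(2/p)(by)^{1-p/2}/y=Cy^{-p/2}$. By (J), there is a polynomial $t$ of degree at most $K$ with
$$\sup_{[0,1]}|f-t|\le Cy^{-p/2}/K\le CK^{-\beta}.$$

In particular, $t$ is bounded on $[0,1]$ by a constant, and so are its coefficients in the basis $T_k(1-2u)$. The absolute values of the coefficients of $T_k(1-2u)$ in powers of $u$ sum to $T_k(3)\le6^k$. It follows that $|\int t\,d(\hat\nu-\nu)|\le C6^K\varepsilon_n$.

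All these bounds are uniform in $\phi$, and $\int\phi\,d\tilde H_n=\int f\,d\hat\nu$. Since $6^K\le n^{0.36}$,
$$E\,\mathcal L(\tilde H_n,H)\le CK^{-\beta}+C6^KKn^{-1/2}=O((\log n)^{-\beta}).$$

### B.2. The lower bound

Take $F=F_p$. We construct two laws $H_\pm$ that can be distinguished only through subjects with very many events.

**Construction.** Let $K$ now be a large integer, and put $L=\tau c^{p/2}K^\beta$. By (3.5) and concavity, $B_y$ has band $L$ whenever $y\in\Delta_k(c)$ and $k\le K$.

Let $m=2\lceil\varepsilon K\rceil$, with $\varepsilon>0$ to be fixed, and define
$$e(s)=\operatorname{sinc}^2(s)\operatorname{sinc}^m(Ls/m),\qquad Z=\int e(s)\,ds,\qquad v=\min(1,\sqrt m/L).$$
The function $e$ is nonnegative and integrable, and it has band $L+2$. The inequality $\operatorname{sinc}x\ge1-x^2/6$ gives $e\ge1/2$ on $[-v,v]$. Also, $\int\operatorname{sinc}^2=\pi$ and $\int\operatorname{sinc}^m\le C/\sqrt m$. Hence
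$$v\le Z\le Cv.\tag{B.2}$$

Let $s_0$ be the midpoint of $[a^{p/2},b^{p/2}]$, and put
$$w_\pm(s)=(1\pm\cos3Ls)\,e(s-s_0)/Z,\qquad s\in\mathbb R.$$
For $L>2$, the Fourier transform of $\cos(3Ls)\,e(s-s_0)$ vanishes on $[-L,L]$. So $w_\pm$ are probability densities that give the same integral to every function of band $L$. Let $H_\pm$ be the law of $|s|^{2/p}$ under $w_\pm$. By Lemma 2.1(b), the corresponding laws of $D_c$ agree on $\{N<K\}$.

**The laws of the data are close.** Their total variation distance is at most $P_+(N\ge K)$. With $\bar r=E[R_1]$ and $A=(\bar r/(2c))^{p/2}$,
$$P_+(N\ge K)\le P(R_1+\dots+R_K\le K\bar r/2)+P_+(|s|>AK^{p/2}).$$
The first term is at most $\exp(-c_1K)$ by Chernoff's bound.

Since $K/L$ is proportional to $K^{p/2}$, we can fix $\varepsilon$ so that $2m/L\le AK^{p/2}/2$ for large $K$. Then, for large $K$, $|s|>AK^{p/2}$ implies $|s-s_0|\ge2m/L$. In that range, $e(s-s_0)\le2^{-m}\operatorname{sinc}^2(s-s_0)$. By (B.2), the second term is at most $2\pi2^{-m}/v\le2\pi L2^{-m}$.

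The total variation distance is therefore at most $\exp(-c_2K)$ for large $K$. With $K=\lceil(2/c_2)\log n\rceil$, the distance between the laws of the two samples is at most $1/n$.

**The laws $H_\pm$ are separated.** Let $\chi$ be the tent function on $[a^{p/2},b^{p/2}]$ with $\chi(s_0)=1$. The function
$$\phi(\lambda)=L^{-1}\chi(\lambda^{p/2})\cos(3L\lambda^{p/2})$$
vanishes outside $[a,b]$, and its Lipschitz constant is bounded uniformly in $L\ge1$. Moreover,
$$\int\phi\,d(H_+-H_-)=\frac2{LZ}\int\chi(|s|)\cos^2(3Ls)\,e(s-s_0)\,ds.$$
The integrand is nonnegative. For a small fixed $c_3$, it is at least $\frac14\cos^2(3Ls)$ when $|s-s_0|\le c_3v$. Since $Lv\to\infty$, the integral is at least $c_4v$. By (B.1) and (B.2), $\mathcal L(H_+,H_-)\ge c_5/L$.

Le Cam's two-point inequality now bounds the minimax risk below by $(1-1/n)\,c_5/(2L)$. This is of order $(\log n)^{-\beta}$, which proves (a).

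### B.3. The case $p\ge2$

Apply Theorem 3.4 with $H$ log-normal and $\xi$ a point mass in $(a,b)$. Then $H'$ has an atom in $(a,b)$, so $\mathcal L(H,H')>0$. The data have the same law under $H$ and $H'$. The minimax risk is thus at least $\mathcal L(H,H')/2$ for every $n$. ∎
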